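# A sharp degree threshold for efficient inference in the sparse $p_0$ model with covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when every linear function of the parameters in the $p_0$ model with covariates can be estimated efficiently. Such functions include the density parameter under sum-zero constraints and the average difference between two groups of nodes. We assume bounded covariates and coefficients, nondegenerate covariate information, link probabilities at most $1/2$, and expected degrees of order $o(\sqrt m)$, where $m$ is the expected number of edges. Under these conditions there is a sharp threshold at $c_*\log n$, where $n$ is the number of nodes and $c_*$ is a universal constant with $0.0902<c_*\le 1/\pi^2$. If all expected degrees exceed $c_*\log n$ by a large multiple of $\log\log n$, a single estimator is asymptotically normal, has no asymptotic bias and attains the Cramér–Rao bound, uniformly over all linear functions. This includes networks in which the maximum likelihood estimator does not exist. If expected degrees may fall below $c_*\log n$ by the same amount, no estimator of the density parameter attains the Cramér–Rao rate uniformly. In that range we find its minimax error up to logarithmic factors, down to expected degree one.

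**Key words:** Asymptotic efficiency; Degree heterogeneity; Density parameter; Incidental parameter bias; Minimax rate; Sparse network.

## 1 Introduction

Most observed networks have few edges, very unequal degrees, and a tendency for similar nodes to link. Wang (2021), building on Yan et al. (2019), describes these three features by the covariate-$p_0$ model. The edge indicators $a_{ij}$, $1\le i\ne j\le n$, of a directed graph are independent, with
$$
p_{ij}=P(a_{ij}=1)=\frac{e^{\pi_{ij}}}{1+e^{\pi_{ij}}},\qquad \pi_{ij}=\pi_{ij}(\theta)=\nu+\alpha_i+\beta_j+Z_{ij}^\top\gamma . \tag{1}
$$
Here $\theta=(\nu,\alpha,\beta,\gamma)$ collects the density parameter, the sender effects, the receiver effects and the coefficient of the covariates $Z_{ij}$. We impose the constraints $\sum_i\alpha_i=\sum_j\beta_j=0$ of Holland and Leinhardt (1981). With them $\nu$ describes the whole network, whereas under $\alpha_n=\beta_n=0$ it describes only a reference node.

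Wang (2021) gives normal limits for the maximum likelihood estimator (MLE) of $\gamma$ and of a fixed number of node parameters. Many questions, however, involve all node parameters at once. How sparse is the network? Are the partners of a law firm more attractive, on average, than its associates? How does sending activity vary with age? Each concerns a linear function of $\theta$ with about $n$ nonzero coefficients.

A rough calculation shows why these functions are difficult. An estimate of $\alpha_i$ is essentially the logarithm of a degree. At expected degree $D$ it has standard deviation $D^{-1/2}$ and bias of order $1/D$. Averaging over nodes reduces the standard deviation to $(nD)^{-1/2}$ and leaves the bias unchanged. The bias therefore dominates whenever $D=o(n)$. When $D$ is of order $\log n$, removing any fixed number of terms in its expansion is not enough.

We determine when this bias can be removed. The results hold under the conditions of Section 3, chiefly that covariates are bounded and informative and that expected degrees are $o(\sqrt m)$. Let $D$ be a lower bound on the expected degrees, and let $A$ be a large absolute constant.

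1. If $D\ge c_*\log n+A\log\log n$, one estimator $\tilde\theta$ gives centered, efficient normal limits and valid confidence intervals for every linear function of $\theta$ (Theorem 2). Since $c_*<1/9$, this includes networks with polynomially many nodes of degree zero.

2. If $1\le D\le c_*\log n-A\log\log n$, no estimator can do so. The minimax error for $\nu$ is $n^{-\omega(D/\log n)}$ up to logarithmic factors, for an exponent $\omega<1/2$ (Theorem 1). For fixed $D$ this is $\exp\{-2\sqrt{D\log n}\}$, again up to logarithmic factors. Thus $\nu$ remains consistently estimable at bounded degrees, but at no polynomial rate.

The exponent $\omega$ is the value of an extremal problem, and $c_*$ solves $\omega(c_*)=1/2$. We evaluate $\omega$ in closed form on $(0,1/(\pi^2+4)]$. For $c_*$ we obtain bounds but no closed form.

### 1.1 Related work

Haberman (1977) and Portnoy (1988) studied normal limits for linear functions of the MLE in exponential families of growing dimension. Wang (2021) observes that results of this kind have no bias term and that their eigenvalue conditions fail in model (1). Our question is how far their conclusion can be recovered by a different estimator.

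For node parameters, uniform consistency and normality of finitely many coordinates were proved by Chatterjee et al. (2011), Yan and Xu (2013) and Yan et al. (2016, 2019). The normal limits in Wang (2021) require average degree above $n^{23/24}$. Feng, Jin, Tian and Yan (2026) obtain optimal rates and normal limits for a single node parameter in much sparser $\beta$-models. Inference on $\gamma$ is treated by Fernández-Val and Weidner (2016), Graham (2017), Jochmans (2018) and Yan, Li and Zhang (2026). Chen et al. (2023) and Fan et al. (2022) study linear forms of the MLE in the related Rasch and Bradley–Terry models.

The closest result on the density parameter is that of Feng, Tian and Yan (2026). They use the same constraints in the $p_1$ model, which has reciprocity but no covariates, and derive a normal limit with a correctable bias. When the other parameters are bounded, their conditions require degrees above $n^{2/3}$. Chen et al. (2021) estimate a global density parameter by assuming that most node parameters vanish. We make no such assumption.

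Our treatment of the bias draws on the estimation of nonsmooth functionals by approximation and pairs of priors (Lepski et al., 1999; Cai and Low, 2011). Wu and Yang (2019) found rates of the form $\exp\{-\Theta(\sqrt{D\log n})\}$ for support size estimation, which involves a closely related Poisson extrapolation. The use of convex duality together with complex analysis for such problems follows Polyanskiy and Wu (2021). The estimating equations combine matrix scaling (Sinkhorn, 1967) with the logistic moment condition used in calibrated estimation (Tan, 2020). Replacing the logarithm of a count by a harmonic number is familiar from entropy estimation (Grassberger, 1988).

Section 2 defines the estimator, Section 3 states the results and Section 4 discusses them. The proofs are in the appendix.

## 2 Estimation

Let $d_i=\sum_ja_{ij}$ and $b_j=\sum_ia_{ij}$ be the out- and in-degrees. Put
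$$
\lambda_i=\mathbb E d_i,\qquad \mu_j=\mathbb E b_j,\qquad m=\sum_i\lambda_i,\qquad \ell=\log n.
$$
The diagonal entries $a_{ii}$, $p_{ii}$ and $Z_{ii}$ are zero.

We split $\alpha_i$ into $\alpha_i-\log\lambda_i$ and $\log\lambda_i$, and treat $\beta_j$ in the same way. The first part is determined by the whole network and can be estimated accurately. The second part carries the bias.

**First stage.** Let $T_{ij}=(1-a_{ij})\exp(s_i+s_j'+Z_{ij}^\top\tilde\gamma)$ for $i\neq j$, and let $T_{ii}=0$. Solve for $(s,s',\tilde\gamma)$ in
$$
\sum_jb_jT_{ij}=1\ \ (\text{all }i),\qquad \sum_id_iT_{ij}=1\ \ (\text{all }j),\qquad \sum_{i,j}d_ib_jT_{ij}Z_{ij}=\sum_{i,j}a_{ij}Z_{ij}. \tag{2}
$$
These equations are based on the identity $\mathbb E\{(1-a_{ij})e^{\pi_{ij}}\}=p_{ij}$. On rows and columns of positive degree they are the stationarity conditions of a convex function. They then determine $s_i$ and $s'_j$ for the remaining nodes, so no node is deleted.

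**Second stage.** Fix $D\in[1,\ell]$. Put $K=\lceil\ell^3\rceil$ and $E_1(\lambda)=\int_\lambda^\infty e^{-s}s^{-1}ds$, and write $\mathbb E_\lambda$ for expectation under the Poisson law with mean $\lambda$. Let $q$ minimize the convex criterion
$$
\max_{D\le\lambda\le K/2}\Big\{|\mathbb E_\lambda q+E_1(\lambda)|+n^{-1/2}(\mathbb E_\lambda q^2)^{1/2}\Big\} \tag{3}
$$
over real sequences with $|q(k)|\le n^2e^{-k/\ell}$ for $0\le k\le K$ and $q(k)=0$ for $k>K$. With $C_E$ denoting Euler's constant, define
$$
g(k)=g_0(k)+q(k),\qquad g_0(k)=\sum_{j=1}^k\frac1j-C_E .
$$
The function $g$ depends only on $n$ and $D$.

The estimator $\tilde\theta=(\tilde\nu,\tilde\alpha,\tilde\beta,\tilde\gamma)$ is determined by the sum-zero constraints and
$$
\tilde\nu+\tilde\alpha_i+\tilde\beta_j=s_i+g(d_i)+s'_j+g(b_j). \tag{4}
$$
It is unchanged by the shift $(s,s')\mapsto(s+c,s'-c)$. If (2) does not have a unique solution up to this shift, set $\tilde\theta=0$.

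## 3 Theoretical Properties

We write $|\cdot|$ for the Euclidean norm, $\mathcal V$ for the linear space of parameters satisfying the sum-zero constraints, and $\Delta=\max_{i,j}(\lambda_i\vee\mu_j)$. Fix a constant $M$ and any sequence $\delta_n\to0$ with $\delta_n\ge n^{-1/3}$. The covariates are nonrandom.

**Assumption 1.** The dimension $p\ge0$ of $Z_{ij}$ is fixed, $|Z_{ij}|\le M$, and for all $t\in\mathbb R^p$,
$$
\min_{u,v}\sum_{i\ne j}(u_i+v_j+Z_{ij}^\top t)^2\ge 2n^2|t|^2/M .
$$

This assumption holds throughout. Its last part says that the covariates are not absorbed by sender and receiver effects. The profile information $H(\theta)$ for $\gamma$ is given by
$$
t^\top H(\theta)t=\min_{u,v}\sum_{i\neq j}p_{ij}(1-p_{ij})(u_i+v_j+Z_{ij}^\top t)^2 .
$$
Let $\Theta_n(D)$ be the set of $\theta\in\mathcal V$ such that, for all $i$ and $j$,
$$
|\gamma|\le M,\qquad p_{ij}\le\tfrac12,\qquad H(\theta)\succeq \frac mM I_p,\qquad D\le\lambda_i,\mu_j\le\delta_n\sqrt m . \tag{5}
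$$
When all expected degrees have the same order, $\Delta=o(\sqrt m)$ says exactly that the edge density tends to zero. In general, (5) lets nodes of expected degree $D$ coexist with hubs of polynomial degree.

### 3.1 Consistency and the minimax rate

For $D>0$, $r\ge0$ and $z\in\mathbb C$, define
$$
\psi_D(r)=\begin{cases}(r^2+D^2)/(2D),&r\le D,\\ r,&r\ge D,\end{cases}\qquad
\varphi_D(z)=\psi_D(|z|)-\operatorname{Re}z=\inf_{\lambda\ge D}\frac{|z-\lambda|^2}{2\lambda}.
$$
The function $\varphi_D$ is convex and 2-Lipschitz, and it vanishes on $[D,\infty)$. It controls the growth in the complex plane of $\lambda\mapsto\mathbb E_\lambda q$ when $\mathbb E_\lambda q^2$ is bounded on $[D,\infty)$. Put
$$
\Omega(D,L)=\sup\big\{U(0):\ U\text{ subharmonic on }\mathbb C,\ \ U\le L+\varphi_D,\ \ U\le0\text{ on }[D,\infty)\big\} \tag{6}
$$
and $\omega(c)=\Omega(c,1/2)$.

**Proposition 1.** *The function $\omega$ is concave, and all its difference quotients are at least $1/2$. For $0<c\le1/(\pi^2+4)$,*
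$$
\omega(c)=\frac1\pi\arcsin(\pi\sqrt c)+\sqrt{c(1-\pi^2c)} . \tag{7}
$$
*The unique solution $c_*$ of $\omega(c_*)=1/2$ satisfies*
$$
0.0902<\frac{\arctan(2/\pi)}{2\pi}\le c_*\le\frac1{\pi^2}<0.1014 .
$$

Write $\varepsilon=\varepsilon_n(D)=n^{-\omega(D/\ell)}$. The next lemma shows that $g$ estimates the logarithm of an expected degree with very little bias.

**Lemma 1.** *Let $1\le D\le\ell$. Let $d$ be a sum of independent Bernoulli variables with probabilities $p_j\le1/2$, mean $\lambda\ge D$, and $\chi:=\lambda^{-2}\sum_jp_j^2\le n^{-1/2}$. Put $\xi=g(d)-\log\lambda-(d-\lambda)/\lambda$. For an absolute constant $C$ and all large $n$,*
$$
|\mathbb E\xi|\le\chi+\frac{\ell^C\varepsilon}{\lambda},\qquad (\operatorname{Var}\xi)^{1/2}\le\frac{C+\ell^C\sqrt n\,\varepsilon}{\lambda}.
$$

In both theorems below, $A$ is a sufficiently large absolute constant.

**Theorem 1.** *Suppose that $1\le D\le c_*\log n-A\log\log n$.*

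*(a) The estimator (4) satisfies*
$$
\sup_{\theta\in\Theta_n(D)}P_\theta\big(|\tilde\nu-\nu|>\ell^{A}\varepsilon\big)\to0 .
$$

*(b) We have $\ell^{-7}\varepsilon\ge\ell\, n^{-1/2}$, and, with the infimum taken over all estimators,*
$$
\liminf_{n\to\infty}\ \inf_{\hat\nu}\ \sup_{\theta\in\Theta_n(D)}P_\theta\big(|\hat\nu-\nu|\ge\ell^{-7}\varepsilon\big)\ge\tfrac12 .
$$

*(c) Let $D=c\log n$ for a fixed $c\in(0,c_*)$. There are constants $c',\eta>0$ such that the minimax bound in (b) holds with $n^{-1/2+\eta}$ in place of $\ell^{-7}\varepsilon$, even if all expected degrees are also required to be at most $c'\log n$.*

The Cramér–Rao standard deviation for $\nu$ is $O((nD)^{-1/2})$; see (22). Parts (b) and (c) show that it cannot be attained uniformly below the threshold, even when all expected degrees have the same order. Since (7) gives $\omega(c)=2\sqrt c+O(c^{3/2})$, we have $\varepsilon\asymp\exp\{-2\sqrt{D\log n}\}$ for $1\le D\le\ell^{1/3}$.

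### 3.2 Asymptotic normality of all linear functions

For a nonzero linear function $\mathcal L$ on $\mathcal V$, the Cramér–Rao variance is
$$
\sigma^2_{\mathcal L}(\theta)=\sup_{h\in\mathcal V\setminus\{0\}}\frac{\mathcal L(h)^2}{\sum_{i\ne j}p_{ij}(1-p_{ij})\pi_{ij}(h)^2}.
$$
This is the usual quadratic form in the inverse Fisher information. Let $\tilde\sigma^2_{\mathcal L}$ be the same expression with $p_{ij}(1-p_{ij})$ replaced by
$$
\tilde p_{ij}=(d_i+1)(b_j+1)\exp(s_i+s'_j+Z_{ij}^\top\tilde\gamma).
$$

**Theorem 2.** *Suppose that $c_*\log n+A\log\log n\le D\le\log n$. Uniformly over $\theta\in\Theta_n(D)$, equations (2) have a unique solution up to shift with probability tending to one. Moreover, with $\Phi$ the standard normal distribution function,*
$$
\sup_{\theta\in\Theta_n(D)}\ \sup_{\mathcal L\ne0}\ \sup_{x\in\mathbb R}\left|P_\theta\left(\frac{\mathcal L(\tilde\theta)-\mathcal L(\theta)}{\sigma_{\mathcal L}(\theta)}\le x\right)-\Phi(x)\right|\to0 .
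$$
*The same holds with $\tilde\sigma_{\mathcal L}$ in place of $\sigma_{\mathcal L}(\theta)$.*

**Remark 1.** The condition $D\le\log n$ restricts only the tuning of $g$, because $D$ is a lower bound in (5). For example, the single choice $D=(\log n)/9$ covers all networks satisfying (5) with expected degrees anywhere in $[(\log n)/9,\ \delta_n\sqrt m]$.

**Remark 2.** If all $p_{ij}$ equal $c\log n/(n-1)$ with $c<1$, then about $n^{1-c}$ nodes have out-degree zero, and the MLE does not exist with probability tending to one. Theorem 2 still applies when $c>c_*$.

Since Theorem 2 is uniform in $\mathcal L$, the Cramér–Wold device gives joint limits.

**Corollary 1.** *Under the conditions of Theorem 2, take a fixed number of linearly independent linear functions of $\theta$, which may depend on $n$. Their estimation errors, standardized by the Cramér–Rao covariance matrix, converge to a standard multivariate normal law. The functions may include $\nu$, components of $\gamma$, individual node parameters, differences of group averages, and least squares coefficients of $\alpha$ or $\beta$ on nonrandom node attributes.*

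## 4 Discussion

In the class (5), efficient inference on all linear functions becomes possible at minimum expected degree $c_*\log n$, and the transition window has width $O(\log\log n)$. The threshold is roughly one tenth of the degree needed to avoid empty rows. Above it, the bias caused by the node parameters can be removed at no first-order cost in variance. Below it, the Fisher information overstates what can be learned uniformly about the density.

The results are asymptotic, and we have not studied finite-sample performance or optimized the logarithmic factors. Dense networks and hubs of degree $\sqrt m$ or more are not covered. It would also be of interest to evaluate $c_*$ exactly and to allow reciprocity.

## 5 Appendix: Proofs for theorems

Throughout, $n$ is large. Constants implied by $\lesssim$ and $O(\cdot)$ depend at most on $M$ and $p$. Exponents denoted by $C$ are absolute and may change from line to line. We argue along arbitrary sequences of parameters and linear functions, which gives the stated uniformity.

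We use standard properties of subharmonic functions (Ransford, 1995), including the maximum principle for functions bounded above with $\infty$ as an exceptional boundary point. We also use the one-dimensional case of the following extension theorem.

**Lemma 2** (Ohsawa and Takegoshi, 1987). *If $U$ is subharmonic on $\{|z|<R\}$ and $U(0)>-\infty$, there is a holomorphic function $\Psi$ on this disc with $\Psi(0)=1$ and*
$$
\int_{|z|<R}|\Psi|^2e^{-2U}\le C R^2e^{-2U(0)},
$$
*where $C$ is absolute.*

### 5.1 Proof of Proposition 1

Call $U$ *admissible* if it satisfies the constraints in (6). The rescaling $U\mapsto aU(\cdot/a)$ shows that $\Omega(aD,aL)=a\Omega(D,L)$. Taking convex combinations shows that $\Omega(1,\cdot)$ is concave. Hence $\omega(c)=c\,\Omega(1,1/(2c))$ is concave. Since $\varphi_c$ is admissible and $\varphi_c(0)=c/2$,
$$
c/2\le\omega(c)\le(c+1)/2 . \tag{8}
$$
A concave function on $(0,\infty)$ with this lower bound has all difference quotients at least $1/2$.

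We now construct the extremal function by the classical hodograph method. Take $L=\pi^2/2$ and $D=k^2$ with $0<k<1$, so that $\Omega(D,L)=\pi^2\omega(k^2/\pi^2)$. Put $\varphi_0(z)=|z|-\operatorname{Re}z$. Then $\varphi_0\le\varphi_D\le\varphi_0+D/2$.

*A conformal map.* On the half-strip $\{\operatorname{Re}w>0,\ 0<\operatorname{Im}w<\pi/2\}$ define
$$
z(w)=(1-k^2)w^2+k^2(w\coth w)^2,\qquad F(w)=\pi\Big(2w+\frac{k^2w}{\sinh^2w}-k^2\coth w\Big).
$$
Differentiation gives $F'(w)=\pi z'(w)/w$.

On the real side of the half-strip, $z$ increases from $k^2$ to $\infty$. On the imaginary side,
$$
z(iy)=-(1-k^2)y^2+k^2(y\cot y)^2
$$
decreases from $k^2$ to $-r_0$, where $r_0=\pi^2(1-k^2)/4$. On the top side,
$$
z(x+i\pi/2)=(x+i\pi/2)^2\,\varkappa(x),\qquad \varkappa(x)=1-k^2/\cosh^2x .
$$
Here the argument decreases strictly from $\pi$ to $0$, and the modulus increases from $r_0$ to $\infty$.

Thus $z$ is injective on the boundary. It tends to $\infty$ with $w$, and its real part is bounded below. Applying the argument principle to $1/(z+a)$, for a large constant $a$, shows that $z$ maps the half-strip conformally onto the region between $[-r_0,\infty)$ and the image of the top side.

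Let $\mathcal C=\{z(x+i\pi/2):x\in\mathbb R\}$. This is a smooth curve, symmetric about the real axis. Let $\mathcal D$ be the side of it that contains $0$. Define $U(z(w))=\operatorname{Im}F(w)$, extend by $U(\bar z)=U(z)$, and set $U=L+\varphi_0$ outside $\mathcal D$.

*Subharmonicity.* Writing gradients as complex numbers, we have $\nabla U=i\pi/\bar w$ in the upper half of $\mathcal D$. This is real on $(-r_0,k^2)$, so $U$ is harmonic on $\mathcal D\setminus[D,\infty)$. Also $U=0$ on $[D,\infty)$. On $\mathcal C$,
$$
U=\tfrac{\pi^2}{2}(1+\varkappa)=L+\varphi_0,\qquad \nabla U=\frac{i\pi}{\bar w}=\frac w{\bar w}-1=\nabla\varphi_0 .
$$
So $U$ is continuously differentiable across $\mathcal C$ and subharmonic on both sides, and hence subharmonic near $\mathcal C$.

For $w=x+iy$ with $x\to\infty$,
$$
U=2\pi y+o(1),\qquad \varphi_0=2y^2+o(1). \tag{9}
$$
In particular, $U$ and $\varphi_0$ are bounded on $\mathcal D$. The maximum principle gives $U\ge0$, so the sub-mean inequality also holds at points of $[D,\infty)$. Thus $U$ is subharmonic on $\mathbb C$.

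*Admissibility.* On $\mathcal D\setminus[D,\infty)$ we have $|\nabla U+1|=|w-i\pi|/|w|>1$. Since $|z|$ is 1-Lipschitz, the function $U-L-\varphi_0=U+\operatorname{Re}z-|z|-L$ has no local maximum there. It is nonpositive on the boundary, and by (9) it equals $-2(y-\pi/2)^2+o(1)$ at infinity. Therefore $U\le L+\varphi_0\le L+\varphi_D$, and $U$ is admissible.

The origin corresponds to $w=i\arcsin k$, where $U=\pi(\arcsin k+k\sqrt{1-k^2})$. Hence the right side of (7) is a lower bound for $\omega(c)$ for every $c<1/\pi^2$. Letting $c\uparrow1/\pi^2$ gives $\omega(1/\pi^2)\ge1/2$.

*Optimality.* The condition $c\le c_0:=1/(\pi^2+4)$ is equivalent to $r_0\ge D$. In that case $\varphi_D=\varphi_0$ on $\mathcal C$. Any admissible $V$ is bounded above on $\mathcal D$ and satisfies $V\le U$ on $\mathcal C\cup[D,\infty)$. The maximum principle gives $V(0)\le U(0)$, which proves (7).

The derivative of (7) is $(1/c-\pi^2)^{1/2}$, which equals $2$ at $c_0$. By concavity, $\omega(c)\le\pi^{-1}\arctan(\pi/2)+2c$ for all $c$. This gives the lower bound on $c_*$. ∎

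### 5.2 Proof of Lemma 1

Write $\psi=\psi_D$, $\varphi=\varphi_D$, $\eta=1/\ell$ and $B=\sqrt n\,\varepsilon$. We have $\varepsilon=\exp\{-\Omega(D,\ell/2)\}$, and (8) gives
$$
1/n\le\varepsilon\le1,\qquad B\ge e^{-D/2}.
$$
Steps 1 and 2 show that the minimum in (3) is at most $\ell^C\varepsilon$.

*Step 1: a holomorphic function.* Choose $U$ admissible for $(D,\ell/2)$ with $U(0)\ge\log(1/\varepsilon)-1$.

Fix $x\ge D$. We have $U\le(\ell+1)/2$ on the unit disc centered at $x$, and $U\le0$ on its radius $[x,x+1]$. A square root maps this slit disc to a half-disc, so the harmonic measure of the circle at $z$ is $O(|z-x|^{1/2})$. It follows that $U(z)\le C$ when $|z-x|\le\ell^{-2}$.

Apply Lemma 2 to $(1-\eta)U$ on $\{|z|<K+2\}$. This gives $\Psi_0$ with $\Psi_0(0)=1$ and
$$
\int|\Psi_0|^2e^{-2(1-\eta)U}\lesssim K^2\varepsilon^2 .
$$
Put $\Psi(z)=\Psi_0(z)e^{-\eta z}$. The sub-mean inequality for $|\Psi_0|^2$, on discs of radius $1$ and $\ell^{-2}$ respectively, gives
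$$
|\Psi(z)|\le\ell^CB\,e^{(1-\eta)\psi(|z|)-\operatorname{Re}z}\quad(|z|\le K),\qquad |\Psi(x)|\le\ell^C\varepsilon\quad(D\le x\le K). \tag{10}
$$
Averaging $\Psi(z)$ with $\overline{\Psi(\bar z)}$ preserves these bounds, so we may take $\Psi$ real on the real axis.

*Step 2: a feasible sequence.* Since $\Psi(0)=1$, the function
$$
F(z)=\int_K^z\frac{e^{-s}-\Psi(s)}{s}\,ds
$$
is holomorphic in the disc. By (10), $|F(\lambda)+E_1(\lambda)|\le\ell^C\varepsilon$ on $[D,K]$. We claim that
$$
|e^zF(z)|\le\ell^CB\,e^{(1-\eta)\psi(|z|)},\qquad|z|\le K. \tag{11}
$$
For $r=|z|\ge1$, integrate along the real axis from $K$ to $r$ and then along the shorter circular arc to $z$. The function $(1-\eta)\psi(s)-s$ is decreasing, and $\operatorname{Re}s\ge\operatorname{Re}z$ along the whole path. So (10) bounds the contribution of $\Psi$ as required. For the other term, use $|e^{z-s}|\le1\lesssim Be^{(1-\eta)D/2}$ and $\psi\ge D/2$. The maximum principle covers $|z|<1$. This proves (11).

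Write $e^zF(z)=\sum_kq_kz^k/k!$. Cauchy's estimate gives
$$
|q_k|\le\ell^CB\,k!\,r^{-k}e^{(1-\eta)\psi(r)},\qquad 0<r\le K, \tag{12}
$$
with $r=0$ also allowed when $k=0$. Let $\mathrm{po}_\lambda(k)$ denote the Poisson probabilities, and recall that $k!\le3\sqrt{k+1}\,(k/e)^k$. For $\lambda\in[D,K/2]$ we use (12) with three radii.

- For $k\le K$, the radius $r=k$ gives $|q_k|\le\ell^CBe^{D/2-\eta k}\le n^2e^{-k/\ell}$.
- For $k\le K$, the radius $r=\sqrt{k\lambda}$ has $\psi(r)\le(k+\lambda)/2$. It gives $q_k^2\,\mathrm{po}_\lambda(k)\le\ell^CB^2$.
- For $k>K$, the radius $r=K$ gives
$$
\sum_{k>K}|q_k|\,\mathrm{po}_\lambda(k)\le\ell^CBe^{-\eta K}e^{K-\lambda}\sum_{k>K}(\lambda/K)^k\le\ell^CBe^{-\ell^2}.
$$

Since $\sum_kq_k\mathrm{po}_\lambda(k)=F(\lambda)$, the truncated sequence $(q_k)_{k\le K}$ is feasible in (3), with value at most $\ell^C\varepsilon$. The minimizer $q$ therefore has value at most $\ell^C\varepsilon$ as well.

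*Step 3: Bernoulli sums.* Suppose first that $\lambda\le K/2$. Let $k\le K$ and $|z|=r=k/\lambda$. Then $p_j(1+r)\le2K\sqrt\chi\le1$. Both $|1+p_j(z-1)|$ and $|e^{p_j(z-1)}|$ are at most $e^{p_j(r-1)}$. Replacing the factors one at a time gives
$$
\Big|\prod_j\{1+p_j(z-1)\}-e^{\lambda(z-1)}\Big|\le2(1+r)^2e^{\lambda(r-1)}\sum_jp_j^2 .
$$
Cauchy's estimate, or evaluation at zero when $k=0$, now yields
$$
|P(d=k)-\mathrm{po}_\lambda(k)|\le\ell^C\chi\,\mathrm{po}_\lambda(k).
$$
Since $\chi\le n^{-1/2}$ and $\lambda\le\ell^3$, Step 2 implies
$$
|\mathbb Eq(d)+E_1(\lambda)|\le\ell^C\varepsilon/\lambda,\qquad \{\mathbb Eq(d)^2\}^{1/2}\le\ell^CB/\lambda . \tag{13}
$$
If $\lambda>K/2$, then
$$
\mathbb Eq(d)^2\le n^4\,\mathbb Ee^{-2d/\ell}\le n^4e^{-\lambda/\ell}\le n^{-4}\lambda^{-2},
$$
and $E_1(\lambda)\le e^{-\lambda}/\lambda$. So (13) holds in this case too.

*Step 4: the harmonic number.* We have
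$$
g_0(k)+C_E=\int_0^1\frac{1-(1-t)^k}{t}\,dt,\qquad \int_0^1\frac{1-e^{-t\lambda}}{t}\,dt=\log\lambda+C_E+E_1(\lambda).
$$
Because $p_j\le1/2$,
$$
0\le e^{-t\lambda}-\prod_j(1-tp_j)\le t^2e^{-t\lambda}\sum_jp_j^2 .
$$
Therefore $|\mathbb Eg_0(d)-\log\lambda-E_1(\lambda)|\le\chi$. The Efron–Stein inequality gives
$$
\operatorname{Var}\{g_0(d)-d/\lambda\}\le\lambda^{-2}\,\mathbb E\{(d-\lambda)^2/d;\ d\ge1\}\le\lambda^{-2}(2+\lambda^2e^{-\lambda/8}),
$$
where the last step splits at $d=\lambda/2$. Together with (13), this proves the lemma. ∎

### 5.3 An expansion of the estimator

Let $1\le D\le\ell$ and $\theta\in\Theta_n(D)$. Put $\bar a_{ij}=a_{ij}-p_{ij}$ and
$$
\delta=\Delta/\sqrt m,\qquad \tau=m^{-1/2}+\Delta^{3/2}/m,\qquad \rho=D^{-1/2}+\delta,\qquad \Lambda=1+\ell/D .
$$
Then $m\ge nD$, $\tau\le2m^{-1/4}$, $\tau\lesssim\delta$ and $\sqrt m\,\tau^2\lesssim\delta$. We write $\tilde O_p(x)$ for $O_p(\Lambda^Cx)$.

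We need three lemmas. The first bounds the solutions of a matrix scaling problem.

**Lemma 3.** *Let $P,Q$ be positive probability vectors, and let $k_{ij}\in\{0\}\cup[1/C_0,C_0]$. Suppose that the zeros in each row have $Q$-mass at most $1/6$, and the zeros in each column have $P$-mass at most $1/6$. Then*
$$
\sum_{i,j}P_iQ_jk_{ij}e^{u_i+v_j}-\sum_iP_iu_i-\sum_jQ_jv_j
$$
*attains its minimum. Every stationary point satisfies $|u_i+v_j|\le\log(108C_0^5)$ for all $i,j$.*

*Proof.* Suppose the function is nonincreasing along a ray with direction $(u,-v)$. Then $u_i\le v_j$ whenever $k_{ij}>0$, and $\sum P_iu_i\ge\sum Q_jv_j$. For each real $s$, the rectangle $\{u>s\}\times\{v\le s\}$ contains only zeros. Hence $P(u>s)\le Q(v>s)$, with equality only if both sides are $0$ or both are $1$. Integrating over $s$ shows that $u$ and $v$ equal the same constant. The function is constant in that direction, so its minimum is attained (Rockafellar, 1970, Theorem 27.1).

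At a stationary point put $x_i=e^{u_i}$ and $y_j=e^{v_j}$. Then
$$
x_i\sum_jk_{ij}y_jQ_j=1,\qquad y_j\sum_ik_{ij}x_iP_i=1 .
$$
Let $x^*$ and $y^*$ be $2/3$-quantiles of $x$ under $P$ and of $y$ under $Q$. The equations give $x_i\le6C_0/y^*$ and $y_j\le6C_0/x^*$.

The array $P_iQ_jk_{ij}x_iy_j$ has marginals $P$ and $Q$, so it gives mass at least $1/3$ to $\{x\le x^*\}\times\{y\le y^*\}$. Thus $x^*y^*\ge1/(3C_0)$, and $\max x\cdot\max y\le108C_0^3$. Finally, the equations give $x_i\ge1/(C_0\max y)$ and $y_j\ge1/(C_0\max x)$, which yields the lower bound. ∎

Apply Lemma 3 with $P=\lambda/m$, $Q=\mu/m$ and $k_{ij}=(1-p_{ij})e^{Z_{ij}^\top\gamma}1\{i\ne j\}$. The array $p_{ij}/m$ is a scaling of this kernel with the required marginals. Therefore
$$
R_{ij}:=\frac{m\,p_{ij}}{\lambda_i\mu_j}\asymp1\quad(i\ne j),\qquad \max_{i,j}p_{ij}\lesssim\delta^2,\qquad \lambda_i^{-2}\sum_jp_{ij}^2\lesssim\frac\Delta m=o(n^{-1/2}). \tag{14}
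$$
The last bound also holds for columns.

We next record a lower bound for quadratic forms. For probability vectors $P,Q$, define $\Gamma(P,Q)$ by
$$
t^\top\Gamma t=\min_{u,v}\sum_{i,j}P_iQ_j(u_i+v_j+Z_{ij}^\top t)^2 .
$$
Suppose that $\Gamma\gtrsim I_p$. Let $\mathcal N$ be a set of pairs whose row and column sections all have mass $o(1)$. Whenever $\sum_jQ_jv_j=0$,
$$
\sum_{(i,j)\notin\mathcal N}P_iQ_j(u_i+v_j+Z_{ij}^\top t)^2\gtrsim\sum_iP_iu_i^2+\sum_jQ_jv_j^2+|t|^2 . \tag{15}
$$
Indeed, the sum over all pairs controls $|t|^2$. It therefore also controls $\sum P_iQ_j(u_i+v_j)^2=\sum P_iu_i^2+\sum Q_jv_j^2$. The pairs in $\mathcal N$ contribute only $o(1)$ times the right side of (15). By (5) and (14), inequality (15) applies with $P=\lambda/m$, $Q=\mu/m$ and $\mathcal N$ the diagonal.

Now change variables in (2):
$$
s_i=\nu+\alpha_i-\log\lambda_i+u_i,\qquad s_j'=\beta_j-\log\mu_j+v_j,\qquad \tilde\gamma=\gamma+t .
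$$
Put $\zeta_{ij}=u_i+v_j+Z_{ij}^\top t$ and $W_{ij}=R_{ij}(1-a_{ij})/(1-p_{ij})$. For a bounded nonrandom array $f$, define
$$
S_i(f)=\frac1m\sum_jb_jW_{ij}f_{ij}e^{\zeta_{ij}},\qquad \bar f_i=\frac1{\lambda_i}\sum_jp_{ij}f_{ij},\qquad r_i(f)=\frac1m\sum_jb_jW_{ij}f_{ij}-\bar f_i .
$$
Define $S_j'$ and $r_j'$ by exchanging rows and columns. Since $T_{ij}=W_{ij}e^{\zeta_{ij}}/m$, equations (2) become
$$
S_i(1)=1,\qquad S'_j(1)=1,\qquad \sum_id_iS_i(Z)=\sum_{i,j}a_{ij}Z_{ij}. \tag{16}
$$

For fixed $i$, the variables $b_jW_{ij}=(b_j-a_{ij})W_{ij}$ are independent over $j$. Each is a product of two independent factors, with mean $(\mu_j-p_{ij})R_{ij}$ and variance $O(\mu_j+\mu_j^2p_{ij})$. Since $\lambda_i^2\le m$, we obtain
$$
\mathbb E|r_i(f)|^2\lesssim\frac1m+\frac{\Delta^2\lambda_i}{m^2}\le\tau^2 . \tag{17}
$$

**Lemma 4.** *With probability tending to one, (16) has a unique solution with $\sum_jb_jv_j=0$, and its coordinates are bounded by a constant. Moreover,*
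$$
N:=\Big(\frac1m\sum_id_iu_i^2+\frac1m\sum_jb_jv_j^2+|t|^2\Big)^{1/2}=\tilde O_p(\tau),
$$
*and $|u_i|\lesssim|r_i(1)|+N$ and $|v_j|\lesssim|r_j'(1)|+N$ for all $i,j$.*

*Proof.* Let $\hat m=\sum_id_i$. Then $\hat m/m\to1$ in probability. By Chernoff's inequality, with probability at least $1-2/n$,
$$
d_i\le2(\lambda_i+\ell)\le2\Lambda\lambda_i,\qquad b_j\le2(\mu_j+\ell)\le2\Lambda\mu_j\qquad\text{for all }i,j. \tag{18}
$$
Put $\hat P=d/\hat m$ and $\hat Q=b/\hat m$. The zeros of $W$ in any row or column then have mass $O((\Delta+\ell)^2/m)=o(1)$.

Double centering gives
$$
\Gamma(P,Q)=\frac14\sum_{i,i',j,j'}P_iP_{i'}Q_jQ_{j'}(Z_{ij}-Z_{ij'}-Z_{i'j}+Z_{i'j'})^{\otimes2}.
$$
So $\hat m^4\Gamma(\hat P,\hat Q)$ is a sum of products of four edge indicators with bounded coefficients. Its mean is $m^4\Gamma(\lambda/m,\mu/m)+O(m^3)$, where the error comes from repeated edges. Its entries have variance $O(m^7)$, since only quadruples sharing an edge are correlated. Thus, with probability tending to one, (15) holds for $\hat P$, $\hat Q$ and $\mathcal N=\{W=0\}$. We work on these events.

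On rows and columns of positive degree, consider the convex function
$$
J(u,v,t)=m^{-2}\sum_{i,j}d_ib_jW_{ij}e^{\zeta_{ij}}-m^{-1}\sum_{i,j}a_{ij}\zeta_{ij}.
$$
By Lemma 3 it can be minimized over $(u,v)$ for every $t$. The resulting profile is finite and convex, so it has a minimizer on $\{|t|\le1\}$. At this point $u_i+v_j$ is bounded by Lemma 3. After imposing $\sum b_jv_j=0$, both $u$ and $v$ are bounded.

The derivative of $J$ along the segment from zero to this minimizer is nonpositive at the endpoint. Since $(e^\zeta-1)\zeta\gtrsim\zeta^2$ for bounded $\zeta$, (15) gives
$$
N^2\lesssim m^{-2}\sum_{i,j}d_ib_jW_{ij}(e^{\zeta_{ij}}-1)\zeta_{ij}\le-\frac1m\sum_id_ir_i(1)u_i-\frac1m\sum_jb_jr'_j(1)v_j-t^\top r'',
$$
where
$$
r''=\frac1m\sum_id_ir_i(Z)+\frac1m\sum_{i,j}\bar a_{ij}(\bar Z_i-Z_{ij}).
$$
By Cauchy–Schwarz, (17) and (18), we get $N=\tilde O_p(\tau)=o_p(1)$. So $|t|<1$ with probability tending to one, and the minimizer is a stationary point. By (15), $J$ is strictly convex apart from the shift, so this stationary point is unique.

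For rows and columns of degree zero, (16) determines $u_i$ and $v_j$. They are bounded because $m^{-1}\sum_jb_jW_{ij}\asymp1$, and likewise for columns. Finally, the first equation in (16) gives $e^{-u_i}=1+r_i(1)+O(N)$ for every $i$. This and its column version give the last claim. ∎

Put $x_i=(d_i-\lambda_i)/\lambda_i$ and $y_j=(b_j-\mu_j)/\mu_j$.

**Lemma 5.** *Let $f$ be a bounded nonrandom array, and let $w$ be a nonrandom vector with $\sum_iw_i^2/\lambda_i\lesssim1$. Then*
$$
m^{-1/2}\sum_i(d_i-\lambda_i)S_i(f)=m^{-1/2}\sum_{i,j}p_{ij}f_{ij}x_i+\tilde O_p(\rho), \tag{19}
$$
$$
\sum_iw_iS_i(f)=\sum_{i,j}\frac{w_i}{\lambda_i}p_{ij}f_{ij}(1+y_j+\zeta_{ij})+\tilde O_p(\rho). \tag{20}
$$

*Proof.* Let $\mathcal R_i=r_i(1)^2+r_i(f)^2+|r_i(fZ)|^2+N^2$. We have $\sum|w_i|\lesssim\sqrt m$. By (17), (18) and Lemma 4, both $\sum_i|w_i|\mathcal R_i$ and $m^{-1/2}\sum_i|d_i-\lambda_i|\mathcal R_i$ are $\tilde O_p(\sqrt m\,\tau^2)=\tilde O_p(\rho)$. Terms of order $\mathcal R_i$ can therefore be dropped.

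*Proof of (19).* Expanding the exponential gives
$$
S_i(f)=\bar f_i(1+u_i)+L_i(f)+O(\mathcal R_i),\qquad L_i(f)=r_i(f)+\frac1m\sum_jb_jW_{ij}f_{ij}(v_j+Z_{ij}^\top t).
$$
By (17),
$$
\mathbb E\sum_i|d_i-\lambda_i|\,|r_i(f)|\lesssim\sum_i\sqrt{\lambda_i}\,\big(m^{-1/2}+\Delta\sqrt{\lambda_i}/m\big)\le\sqrt n+\Delta\le\sqrt m\,\rho .
$$

For fixed $j$, let $X_j=\sum_i(d_i-\lambda_i)W_{ij}f_{ij}(1,Z_{ij}^\top)^\top$. Its summands are independent, with means $O(p_{ij})$ and second moments $O(\lambda_i)$. So $\mathbb E|X_j|^2\lesssim m+\mu_j^2\lesssim m$. The second part of $L_i(f)$ therefore contributes at most a constant times
$$
N\Big(\frac1m\sum_jb_j|X_j|^2\Big)^{1/2}=\tilde O_p(\sqrt m\,\tau)
$$
to $\sum_i(d_i-\lambda_i)L_i(f)$. We conclude that $m^{-1/2}\sum_i(d_i-\lambda_i)L_i(f)=\tilde O_p(\rho)$.

The equation $S_i(1)=1$ gives $u_i=-L_i(1)+O(\mathcal R_i)$. Apply the preceding bound to $f_{ij}=k_i$, where $k$ is any bounded nonrandom vector, and argue in the same way for columns. This gives
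$$
m^{-1/2}\sum_i(d_i-\lambda_i)k_iu_i=\tilde O_p(\rho),\qquad m^{-1/2}\sum_j(b_j-\mu_j)k_jv_j=\tilde O_p(\rho). \tag{21}
$$
Taking $k_i=\bar f_i$ completes the proof of (19).

*Proof of (20).* Put
$$
Y_{ij}=b_jW_{ij}-\mu_jR_{ij}=(b_j-\mu_j)R_{ij}-\frac{b_jR_{ij}\bar a_{ij}}{1-p_{ij}} .
$$
The same expansion can be written as
$$
S_i(f)=\frac1{\lambda_i}\sum_jp_{ij}f_{ij}(1+\zeta_{ij})+\frac1m\sum_jY_{ij}f_{ij}(1+v_j)+O(\mathcal R_i).
$$
After weighting by $w_i$ and summing, the middle term equals
$$
\sum_j(b_j-\mu_j)F_j(1+v_j)-\frac1m\sum_jb_jG_j(1+v_j),
$$
where
$$
F_j=\frac1m\sum_iw_iR_{ij}f_{ij},\qquad G_j=\sum_i\frac{w_iR_{ij}f_{ij}\bar a_{ij}}{1-p_{ij}} .
$$
The sum $\sum_j(b_j-\mu_j)F_j$ is exactly the term containing $y_j$ in (20). The $F_j$ are nonrandom and of order $m^{-1/2}$, so (21) gives $\sum_j(b_j-\mu_j)F_jv_j=\tilde O_p(\rho)$.

The $G_j$ are independent and centered, with $\sum_j\mathbb EG_j^2\lesssim\sum_iw_i^2\lambda_i\lesssim\Delta^2$. Consequently,
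$$
\operatorname{Var}\Big(\frac1m\sum_j\mu_jG_j\Big)\lesssim\delta^4,\qquad \frac1m\sum_j\mathbb E|(b_j-\mu_j)G_j|\lesssim\delta,
$$
and
$$
\Big|\frac1m\sum_jb_jG_jv_j\Big|\le N\Big(\frac1m\sum_jb_jG_j^2\Big)^{1/2}=\tilde O_p\big(\tau\Delta^{3/2}m^{-1/2}\big)=\tilde O_p(\sqrt m\,\tau^2).
$$
All terms containing $G_j$ are thus $\tilde O_p(\rho)$, which proves (20). ∎

We can now expand an arbitrary linear function $\mathcal L\neq0$. By (15), the form $\sum p_{ij}\pi_{ij}(\cdot)^2$ is positive definite on $\mathcal V$. So there is $h\in\mathcal V$ such that, with $h_{ij}=\pi_{ij}(h)$,
$$
\mathcal L(\theta')=\sum_{i,j}p_{ij}h_{ij}\pi_{ij}(\theta')\qquad\text{for all }\theta'\in\mathcal V.
$$
Rescale $\mathcal L$ so that $\sum p_{ij}h_{ij}^2=1$. Since $\max p_{ij}\to0$, we then have $\sigma_{\mathcal L}(\theta)\to1$.

**Proposition 2.** *With this normalization, $\max_{i\ne j}|h_{ij}|\lesssim D^{-1/2}$ and*
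$$
\mathcal L(\tilde\theta)-\mathcal L(\theta)=\sum_{i,j}h_{ij}\bar a_{ij}+\tilde O_p(\rho)+O_p(\ell^C\sqrt n\,\varepsilon).
$$

*Proof.* Write $h_{ij}=h_i+h'_j+Z_{ij}^\top h''$ with $\sum_j\mu_jh_j'=0$. By (14) and (15),
$$
\sum_i\lambda_ih_i^2+\sum_j\mu_j(h'_j)^2+m|h''|^2\lesssim1 .
$$
This gives the first claim.

Put $e_{ij}=x_i+y_j+\zeta_{ij}$. Apply (20) with $f=1$ and $w_i=\lambda_ih_i$. Since $S_i(1)=1$ and $\sum_jp_{ij}x_i=\sum_j\bar a_{ij}$, we obtain
$$
\sum_{i,j}p_{ij}h_ie_{ij}=\sum_{i,j}h_i\bar a_{ij}+\tilde O_p(\rho).
$$
The column equations give the same relation with $h_j'$ in place of $h_i$. Next take $f_{ij}=\sqrt m\,Z_{ij}^\top h''$ and $w_i=\lambda_i/\sqrt m$. Adding (19) and (20) and using the last equation in (16) gives the same relation with $Z_{ij}^\top h''$ in place of $h_i$. The sum of the three relations is
$$
\sum_{i,j}p_{ij}h_{ij}e_{ij}=\sum_{i,j}h_{ij}\bar a_{ij}+\tilde O_p(\rho).
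$$

By (4), $\pi_{ij}(\tilde\theta-\theta)=e_{ij}+\xi_i+\xi'_j$, where
$$
\xi_i=g(d_i)-\log\lambda_i-x_i,\qquad \xi_j'=g(b_j)-\log\mu_j-y_j .
$$
It remains to bound $\sum_ic_i\xi_i$, with $c_i=\sum_jp_{ij}h_{ij}$, and its column analogue. Cauchy–Schwarz gives $\sum_ic_i^2/\lambda_i\le1$. The $\xi_i$ are independent, and Lemma 1 applies to them by (14). Hence
$$
\Big|\sum_ic_i\mathbb E\xi_i\Big|\le\Big\{\sum_i\lambda_i(\mathbb E\xi_i)^2\Big\}^{1/2}\lesssim\delta+\ell^C\sqrt n\,\varepsilon,
\qquad
\operatorname{Var}\Big(\sum_ic_i\xi_i\Big)\lesssim\frac{(1+\ell^C\sqrt n\,\varepsilon)^2}{D}.
$$
The columns are treated in the same way. ∎

### 5.4 Proof of Theorem 1

By Proposition 1, $\varepsilon\ge\ell^{A/2}n^{-1/2}$. For $A\ge16$ this gives the first claim of (b).

*Upper bound.* For any $h\in\mathcal V$, decomposed as in the proof of Proposition 2, the density coordinate is $n^{-1}\sum_ih_i+n^{-1}\sum_jh'_j$. By Cauchy–Schwarz and (15),
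$$
\sigma_\nu^2(\theta)\lesssim n^{-2}\Big(\sum_i\lambda_i^{-1}+\sum_j\mu_j^{-1}\Big)\le\frac{2}{nD}. \tag{22}
$$
Since $\Lambda\le2\ell$, Proposition 2 gives
$$
\tilde\nu-\nu=O_p\big\{n^{-1/2}\ell^C(1+\sqrt n\,\varepsilon)\big\}=O_p(\ell^C\varepsilon).
$$
This proves (a) when $A>C$.

*Lower bound, Step 1: an approximation bound.* Let $2\ell\le R\le\ell^2$ and $I=[D,2R]$. Let $\Pi_0$ be the uniform law on $I$, and put $\mathsf w(k)=\int\mathrm{po}_\lambda(k)\,d\Pi_0(\lambda)$. For a finitely supported real sequence $f$, put
$$
\mathsf Tf(z)=e^{-z}\sum_kf(k)\frac{z^k}{k!},\qquad \|f\|_{\mathsf w}^2=\sum_kf(k)^2\mathsf w(k).
$$
Define
$$
v_*=\inf_{a\in\mathbb R,\ f}\Big\{\sup_{\lambda\in I}|a+\mathsf Tf(\lambda)-\log\lambda|+n^{-1/2}\|f\|_{\mathsf w}\Big\}.
$$
We claim that
$$
\max(v_*,n^{-1/2})\gtrsim R^{-3/2}\,\varepsilon^{1/(1-\ell/R)} . \tag{23}
$$

Fix $(a,f)$, and let $v$ be the larger of its criterion value and $n^{-1/2}$. Cauchy–Schwarz gives
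$$
|\mathsf Tf(z)|\le(\mathbb E_\lambda f^2)^{1/2}\exp\{|z-\lambda|^2/(2\lambda)\}.
$$
Every unit interval in $I$ contains a point $\lambda$ with $\mathbb E_\lambda f^2\le2Rnv^2$. Using the unit interval that starts at $\max(D,|z|)$, we get
$$
|\mathsf Tf(z)|\lesssim\sqrt{Rn}\,v\,e^{\varphi_D(z)},\qquad|z|\le R+1 .
$$

Put $s=1+1/R$ and
$$
\Psi(z)=1-\frac{\mathsf Tf(sz)-\mathsf Tf(z)}{\log s}.
$$
Then $\Psi(0)=1$, and $|\Psi|\le4Rv$ on $[D,R]$. Also $|\Psi(z)|\lesssim R^{3/2}\sqrt n\,v\,e^{\varphi_D(z)}$ for $|z|\le R$. For a large constant $C_1$, the function $U=\log\{|\Psi|/(C_1R^{3/2}v)\}$ therefore satisfies the constraints in (6) on this disc, with $L=\ell/2$.

To extend it to the plane, put $\eta=\ell/R$ and $U_1=(1-\eta)U-\eta\operatorname{Re}z$. Then $U_1\le0$ on $[D,R]$, and
$$
U_1\le\ell/2+\varphi_D-\eta\psi_D(|z|).
$$
In particular, $U_1<\varphi_D$ for $R/2<|z|\le R$. The function equal to $\max(U_1,\varphi_D)$ in the disc and to $\varphi_D$ outside it is therefore admissible. Hence $(1-\eta)U(0)\le\Omega(D,\ell/2)=\log(1/\varepsilon)$, which proves (23).

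For (b), take $R=\ell^2$. Since $\ell^{-3}\varepsilon\gg n^{-1/2}$, (23) gives $v_*\gtrsim\ell^{-3}\varepsilon$. For (c), take $R=a_0\ell$, with $a_0\ge2$ so large that $\omega(c)/(1-1/a_0)<1/2$. Then $v_*\ge n^{-1/2+\eta_0}$ for some $\eta_0>0$.

*Step 2: two priors.* Equip $C(I)\oplus L^2(\mathsf w)$ with the sum of the two norms. Then $v_*$ is the distance from $(\log,0)$ to the subspace $\{(a+\mathsf Tf,\ n^{-1/2}f)\}$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\varsigma$ on $I$ with
$$
|\varsigma|(I)\le1,\qquad\varsigma(I)=0,\qquad\int\log\lambda\,d\varsigma=v_*,\qquad\sum_k\frac{\{\int\mathrm{po}_\lambda(k)\,d\varsigma\}^2}{\mathsf w(k)}\le\frac1n .
$$
Let $\varsigma=\varsigma_+-\varsigma_-$ be its Jordan decomposition. Define probability measures $\Pi_\pm$ by adding to $\ell^{-3}(\Pi_0+\varsigma_\pm)$ an atom at $D$ that carries the remaining mass. The two atoms are equal, because $\varsigma(I)=0$.

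Both Poisson mixtures dominate $\ell^{-3}\mathsf w$, so their $\chi^2$-divergence is at most $\ell^{-3}/n$. The total variation distance between their $n$-fold products therefore tends to zero. On the other hand,
$$
\int\log\lambda\,d\Pi_+-\int\log\lambda\,d\Pi_-=\ell^{-3}v_*,
$$
and this is of larger order than $\ell\,n^{-1/2}$.

*Step 3: embedding in the network.* Draw $X_1,\dots,X_n$ independently from $\Pi_+$ or from $\Pi_-$, and set
$$
p_{ij}=1-\exp\Big\{-\frac{X_i+n^{-3/4}}{n-1}\Big\},\qquad j\ne i .
$$
This is model (1) with $\beta=0$ and $\gamma=0$. We have $X_i\le\lambda_i\le X_i+n^{-3/4}$, and each $\mu_j$ is an average of $n-1$ of the $\lambda_i$. So all expected degrees lie in $[D,2R+1]$.

Since $\mathbb E(X_i-D)\le4/\ell$, we have $m=nD\{1+o_p(1)\}$. Assumption 1 gives $H(\theta)\succeq\{2-o(1)\}(nD/M)I_p$. Thus $\theta\in\Theta_n(D)$ with probability tending to one under either prior. Furthermore,
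$$
\nu+\log(n-1)=\frac1n\sum_i\log X_i+O(n^{-3/4})=\int\log\lambda\,d\Pi_\pm+o_p(\ell\,n^{-1/2}).
$$

The network can be generated from independent Poisson$(X_i)$ counts without knowing the $X_i$. Add an independent Poisson$(n^{-3/4})$ variable to the $i$th count, distribute that many points uniformly among the $n-1$ cells of row $i$, and record which cells are occupied. The two marginal laws of the network therefore have total variation distance $o(1)$.

Suppose an estimator had error below $\ell^{-3}v_*/4$ with probability at least a constant greater than $1/2$, uniformly over the class and along some subsequence. Thresholding it midway between the two centers of $\nu$ would distinguish these two laws, which is impossible. The two bounds on $v_*$ from Step 1 now give (b) and (c). ∎

### 5.5 Proof of Theorem 2

Existence and uniqueness follow from Lemma 4. Here $\Lambda=O(1)$ and $\rho\to0$. By Proposition 1, $\sqrt n\,\varepsilon\le\ell^{-A/2}$. For $A$ large, Proposition 2 therefore gives
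$$
\mathcal L(\tilde\theta)-\mathcal L(\theta)=\sum_{i,j}h_{ij}\bar a_{ij}+o_p(1).
$$
The summands are independent, centered and uniformly $O(D^{-1/2})=o(1)$. Their total variance $\sum p_{ij}(1-p_{ij})h_{ij}^2$ tends to one, as does $\sigma_{\mathcal L}(\theta)$. The Lindeberg theorem gives the normal limit.

It remains to show that $\tilde\sigma_{\mathcal L}\to1$ in probability. For $i\neq j$ put
$$
\kappa_{ij}=\frac{\tilde p_{ij}}{p_{ij}}=\frac{d_i+1}{\lambda_i}\cdot\frac{b_j+1}{\mu_j}\cdot\frac{e^{\zeta_{ij}}}{1-p_{ij}} .
$$
Since $D\to\infty$, Lemma 4 and (17) show that $\kappa_{ij}\to1$ in probability along any sequence of pairs $(i,j)$.

By Chernoff's inequality, $(d_i+1)/\lambda_i$, $(b_j+1)/\mu_j$ and their reciprocals have bounded fourth moments. On the event $\mathcal A$ of Lemma 4, the $\zeta_{ij}$ are bounded. Hence the variables $\kappa_{ij}^{\pm1}1_{\mathcal A}$ are bounded in $L^2$, and
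$$
\max_{i\ne j}\mathbb E\big\{|\kappa_{ij}^{\pm1}-1|\,1_{\mathcal A}\big\}\to0 .
$$
It follows that $\sum_{i\ne j}p_{ij}h_{ij}^2\kappa_{ij}^{\pm1}\to1$ in probability. Finally,
$$
\Big(\sum_{i\ne j}p_{ij}h_{ij}^2\kappa_{ij}\Big)^{-1}\le\tilde\sigma^2_{\mathcal L}\le\sum_{i\ne j}p_{ij}h_{ij}^2\kappa_{ij}^{-1}.
$$
The left inequality evaluates the defining supremum at $h$, and the right one is Cauchy–Schwarz. Slutsky's theorem completes the proof. ∎
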